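# Sharp Variance Bounds for the Kernel Estimator of Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chen (2008) showed that, for geometrically mixing losses and a restricted range of bandwidths $h$, kernel smoothing changes the variance of the expected shortfall estimator by $o(h/n)$. We prove this for every nonrandom $h\to0$, assuming of the losses only the Doukhan–Massart–Rio mixing and tail condition and a continuous positive density near the value at risk. We then find how large the change can be. If the density is locally Lipschitz and $nh^3$ is bounded away from zero, the change is $O\{h\omega(h)/n\}$, where $\omega$ is an explicit integral of the mixing rate and the tail. Under a regularity condition that covers geometric and polynomial rates with Pareto tails, a stationary process attains this order. We also determine exactly which polynomial mixing rates and tails validate Chen's variance formula when $nh^2\to\infty$. Finally, the gain in mean square error is $o(n^{-4/3})$ under our conditions, and the exponent $4/3$ is best possible.

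**KEY WORDS:** expected shortfall, kernel estimator, strong mixing, value at risk, variance expansion.

## 1. INTRODUCTION

Let $X_t$ be the value of an asset at time $t$ and $Y_t=-\log(X_t/X_{t-1})$ its loss. Suppose that the losses are strictly stationary with distribution function $F$. For a fixed $p\in(0,1)$, the value at risk (VaR) and the expected shortfall (ES) are
$$\nu_p=\inf\{y:F(y)\ge1-p\},\qquad \mu_p=E(Y_t\mid Y_t>\nu_p).$$
The ES can be estimated by averaging the largest losses, or by the kernel estimator $\hat\mu_{p,h}$ of Scaillet (2004).

For the VaR, smoothing with bandwidth $h$ lowers the variance by a term of order $h/n$ and the mean square error (MSE) by a term of order $n^{-4/3}$ (Chen and Tang, 2005). Chen (2008) found that the ES behaves differently. His main theorem gives the asymptotic normality and bias of $\hat\mu_{p,h}$, together with
$$\operatorname{Var}(\hat\mu_{p,h})=\frac{\sigma_n^2}{n}+o\Big(\frac hn\Big),\qquad \sigma_n^2=\frac1{np^2}\operatorname{Var}\Big\{\sum_{t=1}^n(Y_t-\nu_p)_+\Big\}.\tag{1}$$
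It assumes geometric mixing, more than two moments, smooth marginal and bivariate distributions, and a bandwidth roughly between $n^{-1/3}$ and $n^{-1/4}$. It leaves open the size and sign of the effect of smoothing on the variance.

Later work has mainly developed the distribution theory. Zwingmann and Holzmann (2016) treated irregular distributions, and Linton and Xiao (2013) infinite variance. Dedecker and Merlevède (2022) proved a central limit theorem for the sample estimator for a wide class of stationary sequences. Wu et al. (2022) obtained Bahadur representations and Berry–Esseen bounds under $\varphi$-mixing, and Bartl and Eckstein (2024) studied optimal deviation bounds. Yu et al. (2010) and Luo (2020) proposed other kernel estimators. To our knowledge, none of these works determines the remainder in (1) or the dependence under which (1) holds.

This paper addresses both questions. We first show that the variances of the kernel and sample estimators differ by $o(h/n)$ under the condition of Doukhan, Massart and Rio (1994), with no smoothness of bivariate distributions and no restriction on the speed of $h\to0$. For a locally Lipschitz density and $\liminf nh^3>0$, we then obtain an upper bound on the difference and, for regular rates and tails, a matching lower bound. With mixing rate $k^{-a}$ and Pareto index $r$, where $1/a+2/r<1$, the worst-case order is exactly $h^{2-1/a-1/r}/n$.

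Section 2 defines the estimators, Section 3 states the results and Section 4 gives examples. The proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

Let $S_n(z)=n^{-1}\sum_{t=1}^nI(Y_t>z)$ and $\hat\nu_p=\inf\{z:S_n(z)\le p\}$. The sample estimator is
$$\hat\mu_p=\hat\nu_p+\frac1{np}\sum_{t=1}^n(Y_t-\hat\nu_p)_+ .$$
It averages the $np$ largest losses, with a fractional weight on one loss if $np$ is not an integer.

For a kernel $K$, put $G(u)=\int_u^\infty K$, $G_h(u)=G(u/h)$ and $\sigma_K^2=\int u^2K(u)\,du$. Let $\hat\nu_{p,h}$ be the smallest solution of $n^{-1}\sum_tG_h(z-Y_t)=p$. The kernel estimator is
$$\hat\mu_{p,h}=\frac1{np}\sum_{t=1}^nY_t\,G_h(\hat\nu_{p,h}-Y_t).$$
Its population version is $\mu_{p,h}=p^{-1}E\{Y_1G_h(\nu_{p,h}-Y_1)\}$, where $EG_h(\nu_{p,h}-Y_1)=p$. We write
$$d_h=\mu_{p,h}-\mu_p,\qquad \mathcal V_n(h)=\operatorname{Var}(\hat\mu_{p,h})-\operatorname{Var}(\hat\mu_p).$$

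## 3. MAIN RESULTS

The strong mixing coefficient is
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(Y_t,t\le0),\ B\in\sigma(Y_t,t\ge k)\}.$$
For a random variable $X$, let $q_X(s)=\inf\{x\ge0:P(|X|>x)\le s\}$. Put $Q(u)=1+u^{-1}\int_0^uq_{Y_1}(s)\,ds$. We use the following conditions.

(i) The sequence $\{Y_t\}$ is strictly stationary, and $2\alpha\{N(u)\}\le u$ for $0<u\le1$, where $N$ is nonincreasing and right-continuous with positive integer values.

(ii) $\int_0^1N(u)Q^2(u)\,du<\infty$.

(iii) $F$ has a continuous derivative $f$ near $\nu_p$, and $f(\nu_p)>0$.

(iv) $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$. The bandwidth $h>0$ is nonrandom and $h\to0$.

For the smallest admissible $N$, Hardy's inequality shows that (ii) is equivalent to the Doukhan–Massart–Rio condition $\int_0^1Nq_{Y_1}^2<\infty$. It holds in the polynomial case
$$\alpha(k)=O(k^{-a}),\quad P(|Y_1|>y)=O(y^{-r}),\quad 2<r<\infty,\quad \beta:=a(1-2/r)>1.\tag{2}$$
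Define
$$\sigma^2=\lim_n\sigma_n^2,\qquad \tau^2=\lim_n n\operatorname{Var}\{S_n(\nu_p)\},\qquad v(h)=\int_0^hN,\qquad \omega(h)=\int_0^hNQ.$$
Under (i) and (ii) the limits exist, and $h\le v(h)\le\omega(h)\to0$.

**Theorem 1.** *Under (i)–(iii), $\sqrt n(\hat\mu_p-\mu_p)\xrightarrow{d}\mathcal N(0,\sigma^2)$, $n\operatorname{Var}(\hat\mu_p)\to\sigma^2$, and*
$$\operatorname{Bias}(\hat\mu_p)=-\frac{\tau^2}{2npf(\nu_p)}+o(n^{-1}).$$
*If (2) holds, then $\operatorname{Var}(\hat\mu_p)=\sigma_n^2/n+O(n^{-3/2}+n^{-\beta})$.*

We claim no novelty for the limit law; see Dedecker and Merlevède (2022). For independent losses the bias was found by Ko, Russo and Shyamalkumar (2009). The next theorem extends Chen's result for the kernel estimator.

**Theorem 2.** *Under (i)–(iv), $d_h=-\frac12p^{-1}\sigma_K^2f(\nu_p)h^2+o(h^2)$ and*
$$E(\hat\mu_{p,h}-\hat\mu_p-d_h)^2=o(h^2/n).\tag{3}$$
*Consequently $\sqrt n(\hat\mu_{p,h}-\mu_p-d_h)\xrightarrow{d}\mathcal N(0,\sigma^2)$, and*
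$$\operatorname{Bias}(\hat\mu_{p,h})=-\frac1{2p}\Big\{\sigma_K^2f(\nu_p)h^2+\frac{\tau^2}{nf(\nu_p)}\Big\}+o(h^2+n^{-1}),\qquad \mathcal V_n(h)=o(h/n).$$

We now replace $o(h/n)$ by an explicit order and, under smooth dependence, by a leading term.

**Theorem 3.** *Assume (i)–(iv), and let $f$ be Lipschitz near $\nu_p$.*

*(a) If $\liminf nh^3>0$, then $\mathcal V_n(h)=O\{h\omega(h)/n\}$.*

*(b) Suppose that $\alpha(k)$ decays geometrically, $Y_1$ has a finite moment of some order above two, $f'(\nu_p)$ exists and $nh^3/\log n\to\infty$. Suppose that the functions*
$$\chi_k(y)=E\{(Y_k-\nu_p)_+\mid Y_0=y\}-E(Y_0-\nu_p)_+$$
*are continuous at $\nu_p$, with $\sum_{k\in\mathbb Z}\sup_{\mathcal B}|\chi_k|<\infty$ for a neighborhood $\mathcal B$ of $\nu_p$. Then*
$$\mathcal V_n(h)=-\frac{\sigma_K^2h^2}{np^2}\sum_{k\in\mathbb Z}\Big[f(\nu_p)\chi_k(\nu_p)+\frac{f'(\nu_p)}{f(\nu_p)}\operatorname{Cov}\{(Y_k-\nu_p)_+,I(Y_0>\nu_p)\}\Big]+o\Big(\frac{h^2}n\Big).\tag{4}$$

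The following theorem shows in what sense these results are sharp. Each of its processes is fixed and does not depend on $n$ or $h$.

**Theorem 4.** *Let $F$ have finite variance and satisfy (iii), and let $N$ be a function of the type in (i).*

*(a) Suppose that (ii) and (iv) hold, $f$ is Lipschitz near $\nu_p$, and*
$$N(u)\to\infty,\qquad \omega(u)=O\{uN(u)(\nu_u-\nu_p)\}\qquad(u\to0).\tag{5}$$
*There are a process satisfying (i), with marginal $F$, and a constant $c>0$ such that*
$$\mathcal V_n(h)\le-c\,h\omega(h)/n\quad\text{for all large }n$$
*whenever $\liminf nh^3>0$. More generally, this holds whenever $h\ge n^{-3/7}$ and $nh^2\omega^2(h)/v(h)\to\infty$.*

*(b) If $\int_0^pN(u)(\nu_u-\nu_p)^2du=\infty$, there is a process satisfying (i), with marginal $F$, for which $n\operatorname{Var}(\hat\mu_p)\to\infty$.*

*(c) For any $a,r$ with $1<\beta<3/2$, there is a stationary process satisfying (2) and (iii) for which $\operatorname{Var}(\hat\mu_p)\le\sigma_n^2/n-cn^{-\beta}$ for some $c>0$ and all large $n$.*

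Part (a) matches Theorem 3(a). Part (b) shows that the restriction which (ii) places on the upper tail cannot be relaxed. It parallels the counterexamples for partial sums of Doukhan, Massart and Rio (1994) and Bradley (1997). Part (c) gives the exact scope of (1).

**Corollary 1.** *Fix $a,r$ as in (2), assume (iv), and let $nh^2\to\infty$. Formula (1) holds for every stationary process satisfying (2) and (iii) if and only if $n^{\beta-1}h\to\infty$.*

For $h\asymp n^{-1/3}$ the criterion is $a(1-2/r)>4/3$. Under Chen's mixing and moment conditions, $\beta$ may be taken arbitrarily large.

**Corollary 2.** *Under (i)–(iv), $\operatorname{MSE}(\hat\mu_{p,h})\ge\operatorname{MSE}(\hat\mu_p)-o(n^{-4/3})$. For each $a\in(1,2)$, there are stationary uniformly distributed losses with $\alpha(k)=O(k^{-a})$, a bandwidth sequence and $c>0$ such that*
$$\operatorname{MSE}(\hat\mu_{p,h})\le\operatorname{MSE}(\hat\mu_p)-cn^{-4a/(2a+1)}\quad\text{for all large }n.$$

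Thus, under (i)–(iv), the kernel ES estimator never achieves the order of gain available for the VaR. Letting $a\downarrow1$ shows that the exponent $4/3$ cannot be increased. We do not determine the exact order of $\mathcal V_n(h)$ for general $h=o(n^{-1/3})$, although Theorem 2 covers these bandwidths.

## 4. EXAMPLES

The models below satisfy (5). By Theorems 3(a) and 4(a), the last column is the largest order of $|\mathcal V_n(h)|$ among stationary processes with the given marginal and mixing bound, when $\liminf nh^3>0$.

| Mixing bound | Marginal | Worst-case order |
|---|---|---|
| $k^{-a}$, with $1/a+2/r<1$ | Pareto, index $r$ | $h^{2-1/a-1/r}/n$ |
| $k^{-a}$, with $a>1$ | uniform | $h^{2-1/a}/n$ |
| geometric | Pareto, index $r>2$ | $h^{2-1/r}\log(1/h)/n$ |
| geometric | uniform | $h^2\log(1/h)/n$ |

In the extremal processes, very large losses occur in the same episodes as losses close to the VaR, and smoothing lowers the variance.

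For independent losses, (4) becomes
$$\mathcal V_n(h)=\frac{\sigma_K^2h^2(\mu_p-\nu_p)}{np}\Big\{f(\nu_p)-(1-p)\frac{f'(\nu_p)}{f(\nu_p)}\Big\}+o\Big(\frac{h^2}n\Big).$$
Here smoothing increases the variance whenever $f'(\nu_p)\le0$, as is usual in the upper tail. For standard exponential losses the increase is asymptotic to $\sigma_K^2h^2/(np)$.

## APPENDIX: PROOFS

Both estimators are translation equivariant, and a translation changes $Q$ by a bounded factor. We therefore take $\nu_p=0$ and write $f_0=f(0)$. Throughout, $n$ is large, and $c,C$ denote positive constants free of $n$ and $h$. Constants in pathwise $O(\cdot)$ bounds are nonrandom. The lemmas assume (i)–(iv). For statements about $\hat\mu_p$ alone, take any admissible kernel and $h=1/n$.

Write $P_n\phi=n^{-1}\sum_t\phi(Y_t)$ and $P\phi=E\phi(Y_1)$. Put
$$S=1-F,\qquad Z=S_n-S,\qquad \Delta=Z(0),\qquad A=p^{-1}(P_n-P)y_+ .$$

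We use three known inequalities. Rio's covariance inequality (Rio, 2017, Theorem 1.1), summed over lags, gives
$$\sum_{k\in\mathbb Z}|\operatorname{Cov}\{\phi(Y_0),\psi(Y_k)\}|\le4\int_0^1N\,q_{\phi(Y_0)}q_{\psi(Y_0)}.\tag{A.1}$$
Next, let $\phi(Y_0)$ be centered and square integrable, $q=q_{\phi(Y_0)}$, and $s_n^2=\sum_{i,j\le n}|\operatorname{Cov}\{\phi(Y_i),\phi(Y_j)\}|$. The Fuk–Nagaev inequality (Rio, 2017, Theorem 6.2) gives, for $m\ge1$ and positive $\lambda\ge mN(u)q(u)$,
$$P(n|P_n\phi|\ge4\lambda)\le4\Big(1+\frac{\lambda^2}{ms_n^2}\Big)^{-m/2}+\frac{4n}\lambda\int_0^uq.\tag{A.2}$$
Finally, for nonnegative nondecreasing functions $\psi_i$, the Hardy–Littlewood inequality states that
$$E\prod_i\psi_i(|X_i|)\le\int_0^1\prod_i\psi_i\{q_{X_i}(s)\}\,ds.\tag{A.3}$$

Consider the two monotone families $\phi_z(y)=I(y>z)$ and $\phi_z(y)=G_h(z-y)$. Taking the supremum over both, define
$$W=\sup\{|(P_n-P)\phi_z|-\tfrac12|P\phi_z-p|\},\qquad U=\max\{n^{-1/2},\,W,\,|A|,\,|(P_n-P)|y||\}.$$
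Note that $|\Delta|\le W\le1$. Fix $m\ge200$, with $m>2a$ under (2). Set $N(u)=N(1)$ for $u>1$, let $\varsigma=v(h)^{1/2}$, and for $0<s<1$ let
$$g(s)=n^{-1/2}s^{-1/m},\qquad \rho(s)=\inf\{y>0:N(sy)\le ny\},\qquad \zeta(s)=\rho(s)Q\{s\rho(s)\}.$$

**Lemma 1.** *We have $q_W\le C(g+\rho)$ and $q_U\le C(g+\zeta)$. For $|x|\le3h$,*
$$q_{Z(x)-\Delta}\le C(\varsigma g+\rho),\qquad \|Z(x)-\Delta\|_2\le C\varsigma n^{-1/2}.$$
*For $j=0,1,2$ and $b>0$,*
$$\int_0^1\rho^2Q^j(s\rho)\,ds\le\frac2n\int_0^{n^{-1/2}}NQ^j,\qquad \int_0^1\rho^2(\rho\wedge b)Q^j(s\rho)\,ds\le\frac3n\int_0^{n^{-1/2}}NQ^j\Big(\frac Nn\wedge b\Big).\tag{A.4}$$
*Moreover, $nU^2$ is uniformly integrable.*

**Proof.** For $n\ge N(1)$ we have $s\rho\le1$, and right-continuity gives $N(s\rho)\le n\rho$. Let $0\le\phi\le1$, and suppose that the absolute autocovariances of $\phi(Y_t)$ sum to at most $C\gamma^2$. Apply (A.2) with $u=s\rho(s)$ and $\lambda=ny/4$. For $y\ge4m\rho(s)$,
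$$P\{|(P_n-P)\phi|\ge y\}\le Cs\{(\gamma g/y)^m+\rho/y\}.\tag{A.5}$$
By (A.1), we may always take $\gamma=1$. For the indicator of an interval in $[-3h,3h]$ we may take $\gamma=\varsigma$, since $v$ is concave. This proves the claims about $Z(x)-\Delta$.

The centered versions of $(Y_0)_+$ and $|Y_0|$ satisfy $q\le CQ$ and $\int_0^uq\le CuQ(u)$. For them, (A.5) holds for $y\ge C\zeta(s)$, with $\gamma=1$ and with $\zeta$ in place of $\rho$.

To treat $W$, put $t_i=\{(5/4)^i-1\}y$ and $y_i=t_{i+1}-t_i=(5/4)^iy/4$ for $i\ge0$. Split each family into the sets on which $\pm(P\phi_z-p)\in[t_i,t_{i+1}]$. By monotone convergence, the means of the upper and lower envelopes of such a set differ by at most $y_i$. If $W>y$, some member of one set has $|(P_n-P)\phi_z|>y+t_i/2\ge2y_i$. One of the two envelopes then deviates from its mean by more than $y_i$. Summing (A.5) over $i$ gives
$$P(W>y)\le Cs\{(g/y)^m+\rho/y\}\qquad(y\ge16m\rho).$$
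Taking $y$ to be a large multiple of $g+\rho$, or of $g+\zeta$, proves the bounds for $q_W$ and $q_U$.

The second integral on the left in (A.4) is at most
$$\int_0^1\int_0^{\rho(s)}3y(y\wedge b)Q^j(sy)\,dy\,ds.$$
Substitute $u=sy$, so that $y\,ds=du$. The region of integration lies in $\{u\le y<N(u)/n\}$. Since $uN(u)\le v(u)\to0$, we have $N(n^{-1/2})\le n^{1/2}$, and hence $u<n^{-1/2}$ in this region. Integrating over $y$ proves the second bound. The first follows in the same way from $\rho^2=\int_0^\rho2y\,dy$.

Finally, $n\int\zeta^2\to0$ by (A.4) and (ii), while $ng^2=s^{-2/m}$ is a fixed integrable function. So $nU^2$ is uniformly integrable. ∎

Choose $x_0>0$ so that $f_0/2\le f\le2f_0$ on $[-x_0,x_0]$. The definition of $W$ gives
$$|S_n(x)-p|\le W+3f_0|x|\qquad(|x|\le x_0).\tag{A.6}$$
It also shows that $S_n(x)-p$ has the sign of $S(x)-p$ whenever $|S(x)-p|>2W$, and the same is true for the smoothed family. Hence there are $c_0>0$ and $C_0\ge1$ such that
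$$\max\{|\hat\nu_p|,\ |\hat\nu_{p,h}-\nu_{p,h}|,\ |\Delta|/f_0\}\le C_0W\le x_0/2\quad\text{on }\{W\le c_0\}.\tag{A.7}$$
The support of $K$ gives $|\hat\nu_{p,h}-\hat\nu_p|\le h$ for every sample.

Write $\kappa\star H(z)=\int H(z+hw)\kappa(w)\,dw$, and let $J(w)=2K(w)+wK'(w)$. The function $J$ is bounded and even, with $\int J=1$ and $\int w^2J=-\sigma_K^2$. It is the second derivative of $wG(-w)$, so
$$\int(u-w)_+J(w)\,dw=uG(-u)=u_+-\ell(u),\qquad \ell(u):=|u|G(|u|).$$
Here $\ell$ is nonnegative and Lipschitz, vanishes outside $[-1,1]$, and has $\int\ell=\sigma_K^2/2$.

Let $\Psi_n(z)=pz+P_n(y-z)_+$, the criterion of Rockafellar and Uryasev (2002), and let $\Psi=E\Psi_n$. Then $\Psi_n'=p-S_n$ almost everywhere, and
$$p\hat\mu_p=\Psi_n(\hat\nu_p)=\min\Psi_n,\qquad p\hat\mu_{p,h}=J\star\Psi_n(\hat\nu_{p,h}),\qquad K\star S_n(\hat\nu_{p,h})=p.\tag{A.8}$$
The same identities hold for the population quantities.

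Put $\theta=\sup_{|x|\le3h}|f(x)-f_0|$, which tends to zero. Since $S(x)=p-f_0x+O(\theta h)$ on $[-3h,3h]$,
$$\nu_{p,h}=O(\theta h),\qquad b_h:=p-J\star S(\nu_{p,h})=O(\theta h),\qquad pd_h=-\tfrac12\sigma_K^2f_0h^2+O(\theta h^2).\tag{A.9}$$
Define
$$R=\mu_p+A-\hat\mu_p,\qquad D=\hat\mu_{p,h}-\hat\mu_p-d_h,\qquad c_h=b_h/f_0-\nu_{p,h},$$
$$T=p^{-1}\{c_h\Delta-h(P_n-P)\ell(y/h)\},$$
$$V=\frac1h\int_{-3h}^{3h}|Z(x)-\Delta|\,dx,\qquad V_*=\int_{|x|\le(C_0W)\wedge h}|Z(x)-\Delta|\,dx.$$
By Lemma 1, $\|V\|_2\le C\varsigma n^{-1/2}$. By (A.6), $V\le C(W+h)$.

**Lemma 2.** *For every sample,*
$$0\le R\le CW^2+CU\,I(W>c_0)\le CUW,\qquad |D|\le Ch(W+h),\qquad |T|\le Ch(V+\theta W).\tag{A.10}$$
*On the event $\mathcal E=\{C_0W\le h\}$,*
$$|D-T|\le C\{WV+V_*+\theta W^2+\theta h(V+\theta W)\}.\tag{A.11}$$

**Proof.** We have $pR=\Psi_n(0)-\Psi_n(\hat\nu_p)\ge0$. If $W\le c_0$, this is at most $CW^2$ by (A.6) and (A.7). Otherwise it is at most $2P_n|y|\le CU$.

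Both estimators have the form $(np)^{-1}\sum w_tY_t$, with weights in $[0,1]$ summing to $np$. The two sets of weights agree when $|Y_t-\hat\nu_p|>2h$. Therefore
$$p|\hat\mu_{p,h}-\hat\mu_p|\le2h\,P_nI(|y-\hat\nu_p|\le2h)\le Ch(W+h).$$
The last step follows from (A.6) and (A.7) if $W\le c_0$, and is trivial otherwise. With (A.9), this bounds $D$. The bound for $T$ follows from
$$h(P_n-P)\ell(y/h)=\int\{Z(x)-\Delta\}\ell'(x/h)\,dx.$$

Now work on $\mathcal E$, and put $\delta=\hat\nu_{p,h}-\nu_{p,h}$. For $\kappa\in\{K,J\}$ and $z$ between $\nu_{p,h}$ and $\hat\nu_{p,h}$,
$$\kappa\star S_n(z)=\kappa\star S(\nu_{p,h})-f_0(z-\nu_{p,h})+\Delta+O(\theta W+V).$$
Taking $\kappa=K$ gives $f_0\delta-\Delta=O(\theta W+V)$. This difference is also $O(W)$ by (A.7). Taking $\kappa=J$, integrating and completing the square gives
$$\begin{aligned}p\hat\mu_{p,h}-J\star\Psi_n(\nu_{p,h})&=b_h\delta+\tfrac12f_0\delta^2-\Delta\delta+O(\theta W^2+WV)\\&=\frac{b_h\Delta}{f_0}-\frac{\Delta^2}{2f_0}+O\{(W+\theta h)(\theta W+V)\}.\end{aligned}$$
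For $|z|\le C_0W$ we have $\Psi_n(z)-\Psi_n(0)=f_0z^2/2-\Delta z+O(\theta W^2+V_*)$. This interval contains a minimizer of $\Psi_n$ and the minimizer of the quadratic, so
$$\Psi_n(0)-p\hat\mu_p=\frac{\Delta^2}{2f_0}+O(\theta W^2+V_*).$$
Lastly, $J\star(\Psi_n-\Psi)$ has derivative $-\Delta+O(V)$ on $[-h,h]$. Hence
$$J\star\Psi_n(\nu_{p,h})-\Psi_n(0)=pd_h-\nu_{p,h}\Delta-h(P_n-P)\ell(y/h)+O(\theta hV).$$
Add the last three displays. The terms in $\Delta^2$ cancel, and (A.11) follows. ∎

**Proof of Theorem 1.** We begin with a linearization valid for any $h=O(n^{-1/2})$. For fixed $t$, (A.1) gives $\sqrt n\{S_n(t/\sqrt n)-S_n(0)\}\to-f_0t$ in probability. By monotonicity, the convergence is uniform on compact sets. Since $W=O_p(n^{-1/2})$,
$$\eta:=\sup_{|x|\le C_0W+2h}|S_n(x)-p-\Delta+f_0x|=o_p(n^{-1/2}).$$
Because $S_n(\hat\nu_p)\le p\le S_n(\hat\nu_p-)$, on $\{W\le c_0\}$ we obtain
$$f_0\hat\nu_p=\Delta+O(\eta),\qquad p-S_n(x)=f_0(x-\hat\nu_p)+O(\eta)\quad(|x|\le C_0W+2h).\tag{A.12}$$

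Integration gives $pR=\Delta^2/(2f_0)+o_p(n^{-1})$. Both $nR$ and $n\Delta^2$ are at most $CnU^2$, which is uniformly integrable. Taking expectations proves the bias formula.

Also $nR^2\le CW^2\,nU^2$, where $W\le1$ and $W\to0$ in probability, so $nER^2\to0$. The theorem of Doukhan, Massart and Rio (1994) states that $\sqrt n(P_n-P)\phi$ is asymptotically normal, with its limiting variance, if $\int Nq_{\phi(Y_0)}^2<\infty$. Applying it to $A$ gives the limit law and the limiting variance.

Under (2), take $N(u)=\lceil Cu^{-1/a}\rceil$ and note that $Q(u)\le Cu^{-1/r}$. At $s=C_1n^{-a}$ we have $g(s)\to0$, and $\limsup_n\rho(s)$ is arbitrarily small if $C_1$ is large. Thus $P(W>c_0)=O(n^{-a})$. Since $U^2\le C(1+P_ny^2)$, (A.3) gives $E\{U^2I(W>c_0)\}=O(n^{-\beta})$. Furthermore, (A.3), (A.4) and $\rho\le\zeta$ give
$$E(UW^2)\le C\int_0^1\{(g+\zeta)g^2+\zeta\rho(\rho\wedge1)\}=O(n^{-3/2}+n^{-a(1-1/r)}).\tag{A.13}$$
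Now $|\operatorname{Var}(\hat\mu_p)-\operatorname{Var}(A)|\le CE(UR)$, and (A.10) completes the proof. ∎

**Proof of Theorem 2.** The expansion of $d_h$ is in (A.9). To prove (3), it suffices, by passing to subsequences, to treat two cases.

Suppose first that $h\sqrt n\to\infty$. On $\mathcal E$ we have $W\le h$ and $V_*\le hV$. Lemma 2 therefore gives
$$|D|\le Ch\{V+\theta W+W\,I(C_0W>h)\}.$$
By Lemma 1, each term in braces has $L^2$ norm $o(n^{-1/2})$.

Suppose next that $h=O(n^{-1/2})$. On $\{W\le c_0\}$, (A.8) and (A.12) give $|\hat\nu_{p,h}-\hat\nu_p|\le(C\eta)\wedge h$, and then
$$p(\hat\mu_{p,h}-\hat\mu_p)=\tfrac12f_0\{(\hat\nu_{p,h}-\hat\nu_p)^2-\sigma_K^2h^2\}+O(h\eta).$$
Hence $D=O(h\eta+\theta h^2)=o_p(hn^{-1/2})$. By (A.10), $nD^2/h^2\le C(nW^2+1)$, which is uniformly integrable. This proves (3).

The remaining assertions follow from Theorem 1, the Cauchy–Schwarz inequality and
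$$\mathcal V_n(h)=2\operatorname{Cov}(\hat\mu_p,D)+\operatorname{Var}(D).\tag{A.14}$$
∎

**Lemma 3.** *If $f$ is Lipschitz near zero and $h\ge n^{-3/7}$, then*
$$\mathcal V_n(h)=2\operatorname{Cov}(A,T)+o(h^2/n)+O(e_n),$$
*where*
$$e_n=n^{-3/2}v(h)^{1/2}+\frac1n\int_0^{n^{-1/2}}NQ\Big\{n^{-9/20}+\Big(\frac Nn\wedge h\Big)\Big\}.$$

**Proof.** We use (A.14), in which $\operatorname{Var}(D)=o(h^2/n)$ by (3). Write
$$\operatorname{Cov}(\hat\mu_p,D)-\operatorname{Cov}(A,T)=E\{(\hat\mu_p-E\hat\mu_p)(D-T)\}-E(RT).$$
We have $|\hat\mu_p-E\hat\mu_p|\le CU$, $\theta\le Ch$ and $hW\le W\wedge h$. Outside $\mathcal E$, (A.10) gives $|D-T|\le ChW$. By Lemma 2, the right side is therefore bounded in absolute value by
$$CE\big[U\{(W\wedge h)V+V_*+hW^2+hW\,I(C_0W>h)\}\big]+Ch^2E\{U(V+hW)\}.$$
The last term is $o(h^2/n)$ by the Cauchy–Schwarz inequality.

In the first term, apply (A.3) for each fixed $x$ in the integrals defining $V$ and $V_*$, and then integrate over $x$. This gives the bound $C\int_0^1q_U\Lambda$, where
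$$\Lambda=\{1\wedge(\varsigma g+\rho)\}(q_W\wedge h)+hq_W^2+hq_WI(C_0q_W>h)\le3.$$
The range $s<n^{-10}$ contributes $O(n^{-5})$. On the remaining range, $g\le n^{-9/20}=o(h)$, and we claim that
$$\Lambda\le C(\varsigma g+\rho)\{g+(\rho\wedge h)\}.$$
For the first summand this follows from Lemma 1. The second summand is at most $Chg^2\le C\varsigma g^2$ if $\rho\le g$, and at most $Ch\rho(\rho\wedge1)\le C\rho(\rho\wedge h)$ otherwise. The third vanishes unless $\rho\ge ch$, in which case it is at most $C\rho(\rho\wedge h)$.

Since $\rho\le\zeta$ and $\varsigma\le1$, multiplying out gives
$$q_U\Lambda\le C\big[\varsigma(g+\zeta)g^2+g^2\rho+\zeta\rho\{n^{-9/20}+(\rho\wedge h)\}\big].$$
By (A.4), $\|g+\zeta\|_2\le Cn^{-1/2}$ and $\|\rho\|_2\le C\varsigma n^{-1/2}$. Also $\|g^2\|_2\le C/n$. The first two terms thus integrate to $O(\varsigma n^{-3/2})$. The third is bounded by (A.4) with $j=1$. ∎

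**Proof of Theorem 3.** (a) Here $c_h=O(h^2)$, and $\ell(Y_0/h)$ is bounded and nonzero with probability $O(h)$. By (A.1) and the concavity of $\omega$, $|\operatorname{Cov}(A,T)|\le Ch\omega(h)/n$. Also,
$$e_n\le n^{-3/2}v(h)^{1/2}+2h\omega(n^{-1/2})/n.\tag{A.15}$$
Since $v(h)\ge h$, the first term is at most $(nh^3)^{-1/2}hv(h)/n$. Lemma 3 gives the result.

(b) We may take $N(u)\le C\log(e/u)$. Then $v(h)\le Ch\log n$, $\omega(u)\le Cu^{1/2}$ and $\int N^2Q<\infty$. Therefore
$$e_n=O\{n^{-3/2}(h\log n)^{1/2}+n^{-17/10}\}=o(h^2/n).$$
The expansion $S(x)=p-f_0x-f'(0)x^2/2+o(x^2)$ gives
$$\nu_{p,h}=-\frac{\sigma_K^2f'(0)h^2}{2f_0}+o(h^2),\qquad b_h=-\sigma_K^2f'(0)h^2+o(h^2).$$
Thus $c_h=-\sigma_K^2f'(0)h^2/(2f_0)+o(h^2)$. By dominated convergence,
$$\begin{aligned}n\operatorname{Cov}\{P_ny_+,P_n\ell(y/h)\}&=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\int\ell(y/h)\chi_k(y)f(y)\,dy\\&=\tfrac12\sigma_K^2f_0h\sum_k\chi_k(0)+o(h).\end{aligned}$$
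Substituting these expansions in Lemma 3 proves (4). ∎

**Proof of Theorem 4.** All three parts use a Poisson moving minimum, a type of process familiar from extreme value theory. Put $x_1=\min(p,1-p)/6$. Let $L(x)=N(6x)$ for $x\le x_1$, and $L(x)=1$ otherwise. Let $\Pi$ be a Poisson process on $\mathbb Z\times(0,\infty)$ whose intensity is counting measure times $dx/L(x)$. A point $(j,x)$ has *level* $x$ and *covers* the times $j,\dots,j+L(x)-1$.

Let $M_t$ be the lowest level of a point covering $t$. Then $\{M_t\}$ is stationary with standard exponential marginals. The levels of the points covering both $0$ and $k$ have intensity
$$\pi_k(x)=\{1-|k|/L(x)\}_+,\qquad\text{and}\qquad\sum_{k\ne0}\pi_k(x)=L(x)-1.$$

Suppose that $Y_t$ is a fixed function of $(M_t,\varepsilon_t)$, where the $\varepsilon_t$ are i.i.d. and independent of $\Pi$. Deleting the points that cover both $0$ and $k\ge1$ makes $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge k}$ independent. The probability that any point is deleted is at most $\int\pi_k$, so $\alpha(k)\le3\int\pi_k$. For $k=N(u)$, $\pi_k$ vanishes outside $(0,u/6)$. Hence (i) holds.

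(a) Fix $p_1\in(p,1)$ and put $M_t'=1-e^{-M_t}$. Use $\varepsilon_t$ to generate $H_t$ as follows. If $M_t\le x_1$, let
$$H_t=\begin{cases}p_1M_t'&\text{with probability }p_1,\\ p\pm(1-p_1)M_t'/2&\text{with probability }(1-p_1)/2\text{ for each sign}.\end{cases}$$
If $M_t>x_1$, draw $H_t$ uniformly from the part of $(0,1)$ not reached by these formulas. Then $H_t$ is uniform on $(0,1)$, so $Y_t=\nu_{H_t}$ has distribution $F$.

Let $\phi(x)=E\{(Y_0)_+\mid M_0=x\}$ and $\bar\phi=E(Y_0)_+=\int_0^p\nu_u\,du$. For $x\le y\le x_1$ we have $p_1\nu_y\le\phi(x)\le CQ(x)$.

Let $k\ne0$ and $y\le x_1$. By the Mecke equation (Last and Penrose, 2017, Theorem 4.1), conditioning on $M_k=y$ has two effects. It removes the points of level below $y$ that cover $k$, and it adds an independent point of level $y$, placed uniformly among the positions covering $k$. The removal lowers $E\phi(M_0)$ by at most $\int_0^y\phi\pi_k$, since it changes $M_0$ only when the lowest point covering $0$ is removed. The added point covers $0$ with probability $\pi_k(y)$, and then $M_0\le y$. Consequently,
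$$E\{(Y_0)_+\mid M_k=y\}-\bar\phi\ge\pi_k(y)(p_1\nu_y-\bar\phi)-\int_0^{x_1}\phi\pi_k.$$
Since $\limsup_{y\to0}\bar\phi/\nu_y\le p<p_1$, we have $p_1\nu_y-\bar\phi\ge c\nu_y$ for small $y$.

The event $|Y_k|\le h$ forces $M_k\le y_h:=C_2h$ for a constant $C_2\ge1$. Put $\bar\ell=E\ell(Y_0/h)$, so that $\bar\ell\asymp h$. For $k\ne0$ we obtain
$$\operatorname{Cov}\{(Y_0)_+,\ell(Y_k/h)\}\ge\bar\ell\Big\{c\,\pi_k(y_h)\nu_{y_h}-\int_0^{x_1}\phi\pi_k\Big\}.$$
At $k=0$ the covariance is at least $-\bar\phi\bar\ell$. Now $\int_0^{x_1}\phi L<\infty$, $L(y_h)\to\infty$, and $L(y_h)=o(1/h)=o(n)$. Summing with weights $1-|k|/n$ and using (5) gives
$$n\operatorname{Cov}\{P_ny_+,P_n\ell(y/h)\}\ge c\,hN(6y_h)\nu_{6y_h}\ge c\,\omega(h).$$
As $c_h=O(h^2)$ and $h=o\{\omega(h)\}$, it follows that $\operatorname{Cov}(A,T)\le-c\,h\omega(h)/n$.

It remains to bound $e_n$. Condition (5) implies $\omega(u)\le Cu\omega'(u)$ for almost all small $u$. Hence
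$$\omega(n^{-1/2})\le(h\sqrt n)^{-1/C}\omega(h)=o\{\omega(h)\}.$$
By (A.15), $e_n=o\{h\omega(h)/n\}$ whenever $nh^2\omega^2(h)/v(h)\to\infty$. This includes the case $\liminf nh^3>0$, because $v(h)/h\to\infty$. Lemma 3 completes the proof of (a).

(b) Take $Y_t=\nu_{M_t'}$. The first term of the Fock space expansion of the variance (Last and Penrose, 2017, Theorem 18.6) gives
$$\operatorname{Var}(\hat\mu_p)\ge\sum_j\int(E\nabla_{j,x}\hat\mu_p)^2\frac{dx}{L(x)},$$
where $\nabla_{j,x}$ is the change caused by adding the point $(j,x)$ to $\Pi$.

Fix $x<x_1$, and let $1\le j\le n-L(x)+1$. The modified sample satisfies $Y_t'\ge Y_t$ for all $t$, and $Y_t'\ge\nu_x>0$ at the $L(x)$ covered times. At most $L(x)$ observations change. By the ergodic theorem and (iii), the modified sample quantile $\hat\nu'$ therefore tends to zero in probability, uniformly in $j$. By (A.8),
$$np\,\nabla_{j,x}\hat\mu_p\ge\sum_t\{(Y_t'-\hat\nu')_+-(Y_t-\hat\nu')_+\}.$$
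Every summand is nonnegative. A covered time contributes at least $\nu_x/2$ if $Y_t\le0$ and $|\hat\nu'|\le\nu_x/2$. Thus $\liminf_n\min_jnE\nabla_{j,x}\hat\mu_p\ge cL(x)\nu_x$. Fatou's lemma now gives
$$\liminf_n n\operatorname{Var}(\hat\mu_p)\ge c\int_0^{x_1}N(6x)\nu_x^2\,dx=\infty.$$

(c) Use the process of (a), with a translated Pareto marginal of index $r$ and $N(u)=\lceil u^{-1/a}\rceil$. We have
$$\operatorname{Var}(\hat\mu_p)-\sigma_n^2/n\le E\{R(R-2A)\}.$$
By (A.13), the event $\{W\le c_0\}$ contributes $o(n^{-\beta})$. The losses are bounded below, so $A\ge R-C$ and $R(R-2A)\le C-R^2/2$. Since $P(W>c_0)=O(n^{-a})$, it suffices to prove $E\{R^2I(W>c_0)\}\ge cn^{-\beta}$.

Let $x_n=(2n)^{-a}/6$, so that $L(x)\ge2n$ for $x\le x_n$. With probability at least $cn^{-a}$, a point of level at most $x_n$ covers all of $1,\dots,n$. Given this event, with probability tending to one, at least a fraction $(p+p_1)/2$ of the losses are at least $\nu_{x_n}$. In that case
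$$pR\ge\int_0^{\nu_{x_n}}(S_n-p)\ge cn^{a/r}.$$
By (A.10), this also forces $W>c_0$. Hence $E\{R^2I(W>c_0)\}\ge cn^{-a+2a/r}=cn^{-\beta}$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorems 1 and 2. If $n^{\beta-1}h$ does not tend to infinity, then $\beta<3/2$, because $nh^2\to\infty$. The process of Theorem 4(c) has $\mathcal V_n(h)=o(h/n)$ by Theorem 2, so it violates (1). ∎

**Proof of Corollary 2.** Theorems 1 and 2, with $h^3n^{-1/2}\le h^4+h^2/n$, give
$$\operatorname{MSE}(\hat\mu_{p,h})-\operatorname{MSE}(\hat\mu_p)=d_h^2\{1+o(1)\}+o(h/n).$$
For some $\epsilon_n\to0$, the right side is at least $ch^4-\epsilon_nh/n\ge-C(\epsilon_n/n)^{4/3}$.

For the second claim, apply Theorem 4(a) with $F$ uniform and $N(u)=\lceil u^{-1/a}\rceil$, so that $\omega(h)\asymp v(h)\asymp h^{1-1/a}$. Take $h=\epsilon n^{-a/(2a+1)}$. Since $a<2$, we have $h\ge n^{-3/7}$ eventually and $nh^{3-1/a}\to\infty$. The squared bias of $\hat\mu_{p,h}$ is at most $Ch^4$. The reduction in MSE is therefore at least
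$$(c\epsilon^{2-1/a}-C\epsilon^4)\,n^{-4a/(2a+1)},$$
and the coefficient is positive for small $\epsilon$. ∎
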